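# Diversity-aware $k$-median with interval groups: Two-sided quotas raise the parameterized threshold from $1+2/e$ to $3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diversity-aware $k$-median, the $k$ centers must meet quotas on possibly overlapping groups of facilities. With few groups, the factor $1+2/e+\varepsilon$ of unconstrained $k$-median is achievable in time $f(k)\,n^{O(1)}$. With arbitrary groups, no factor is achievable under standard assumptions. We determine the best factor when there are arbitrarily many groups and each is an interval of an ordered attribute, such as age.

Our main result is a lower bound. Assuming the Exponential Time Hypothesis (ETH), no algorithm running in time $f(k)\,n^{O(1)}$ achieves factor $3-\varepsilon$, even if every quota asks for *exactly one* center in an interval. A randomized $(3+\varepsilon)$-approximation with such a running time matches this bound for arbitrary lower and upper quotas on intervals. The same threshold holds for lower quotas alone on arcs of a circle.

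We also show that the lower bound needs both kinds of quota. If the intervals carry only lower quotas, or only upper quotas, we give a randomized $(1+2/e+\varepsilon)$-approximation in time $f(k,\varepsilon)\,n^{O(1)}$. This factor is optimal under Gap-ETH.

## 1 Introduction

The centers of a clustering often serve as representatives of the data, and then it matters which groups they come from. Thejaswi, Ordozgoiti and Gionis [17] formalized this concern as *diversity-aware $k$-median*: choose $k$ centers of minimum cost, with at least $r_i$ of them in group $F_i$, for $i=1,\dots,t$. They proved that overlapping groups make the problem inapproximable, and intractable with parameter $k$. In their instances it is already hard to meet the quotas. They asked whether the exponential complexity can be confined to some parameter.

Later work found two regimes. If both $k$ and $t$ are parameters, the factor $1+2/e+\varepsilon$ is achievable, exactly as without quotas [15, 16]. If only $k$ is a parameter, then under Gap-ETH the problem remains inapproximable even when feasible solutions are easy to find [7]. These results leave open the case of many groups with a simple structure. We study the structure that a numerical attribute produces, as in the following two scenarios.

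**Committees and age.** A committee should reflect the age profile of a population. Fixed age brackets are arbitrary, so we bound the number of members in every age range. The number of groups is then quadratic in the number of distinct ages.

**Summaries and time.** A summary of a news archive should leave no long period without an article, and should not take too many articles from any short period. The first condition gives lower quotas on time intervals, and the second gives upper quotas.

In both scenarios a feasible solution, if one exists, can be found in polynomial time, because interval matrices are totally unimodular. Any hardness must therefore come from the interaction of the quotas with the cost.

Table 1 lists our results. We call a running time FPT($k$) if it has the form $f(k)\,n^{O(1)}$ for each fixed $\varepsilon>0$.

**Table 1.** Approximability in FPT($k$) time for any number of groups. The lower bounds in the first two rows are inherited from $k$-median.

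| Groups | Quotas | Factor achieved | Factor excluded |
|---|---|---|---|
| intervals | lower only | $1+2/e+\varepsilon$ (Theorem 4) | $1+2/e-\varepsilon$ (Gap-ETH, [3]) |
| intervals | upper only | $1+2/e+\varepsilon$ (Theorem 4) | $1+2/e-\varepsilon$ (Gap-ETH, [3]) |
| intervals | lower and upper | $3+\varepsilon$ (Theorem 3) | $3-\varepsilon$ (ETH, Theorem 2) |
| circular arcs | lower only | $3+\varepsilon$ (Theorem 3) | $3-\varepsilon$ (ETH, Corollary 1) |

In particular, requiring *at least one* center in each of a list of intervals gives the threshold $1+2/e$, and so does requiring *at most one*. Requiring *exactly one* gives the threshold $3$. The contrast between under-representation and over-representation is a theme of [17]. On intervals, preventing either one leaves the parameterized threshold unchanged, while preventing both raises it.

Our algorithms use randomness only to build a coreset. Our reductions are deterministic, so they also exclude randomized algorithms if the hypotheses are assumed against such algorithms.

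Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bounds. Section 4 gives the $(3+\varepsilon)$-approximation, and Section 5 gives the method for one-sided quotas. Section 6 concludes.

## 2 Related work

For disjoint groups, constant factors are achievable in polynomial time, with lower quotas [17] and with two-sided quotas [10]. Swamy [14] showed that the median problem under two matroid constraints has no polynomial-time approximation unless $\mathbf P=\mathbf{NP}$. Gadekar and Thejaswi [7] proved inapproximability on instances with easy feasibility, both in polynomial time and, under Gap-ETH, in FPT($k$) time. Their groups encode general consistency constraints. Our Theorem 1 is a simple variant of these polynomial-time results, included to explain why we allow FPT($k$) time.

Cohen-Addad et al. [3] proved that $1+2/e$ is the FPT($k$) threshold of $k$-median under Gap-ETH. Their algorithm guesses a small ball around each optimal center. An arbitrary choice from each ball gives factor $3+\varepsilon$, and submodular maximization improves this to $1+2/e+\varepsilon$.

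The work closest to ours extends that improvement to constrained problems. Thejaswi et al. [15, 16] handle overlapping groups in time exponential in $t$. Inamdar [11] handles matroid intersections and matchoids in time exponential in the number of matroids that contain an element. Neither running time is FPT($k$) in our setting, where one facility may lie in polynomially many groups. We show that for two-sided interval quotas the arbitrary choice is already optimal. We know of no earlier class of group systems whose threshold was shown to be finite and larger than $1+2/e$.

Our reduction starts from the Parameterized Inapproximability Hypothesis [13], which Guruswami et al. [8] derived from ETH. Testing agreement by covering with complementary sets is standard in set-cover reductions [4]. Amplifying a covering gap by recursion along a tree is the idea of Halperin and Krauthgamer [9] for group Steiner tree; see Chekuri et al. [1] for its consequences in submodular maximization. We carry out such a recursion with a number of centers that depends only on the parameter, and enforce the tree by unit quotas on intervals.

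Our algorithms use the ball guessing and the coverage view of [3], the propagation algorithm of Jeavons and Cooper [12], and hashing modulo a prime [5]. Section 5 also uses two familiar patterns. One is the choice between finding many disjoint candidates and branching on a few, which underlies representative families (compare [11]). The other is the energy increment of regularity lemmas [6]. The new step is Lemma 7, which turns many disjoint candidates into a product distribution supported on feasible solutions.

## 3 Problem statement and complexity

We are given clients $C$, facilities $\mathcal F=[m]=\{1,\dots,m\}$, a budget $k$, and a metric $d$ on $C\cup\mathcal F$. Several points may share a location. The facilities are numbered in the order of the attribute, which need not be related to $d$. We write $n=|C|+m$.

**The interval problem (Int-$k$-Median).** The groups $F_1,\dots,F_t$ are distinct intervals of $[m]$, with integer quotas $0\le r_i\le u_i\le k$. A set $S\subseteq\mathcal F$ is *feasible* if $|S|=k$ and $r_i\le|S\cap F_i|\le u_i$ for all $i$. The goal is to find a feasible set minimizing
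$$\mathrm{cost}(S)=\sum_{c\in C}d(c,S).$$
We denote the minimum by $\mathrm{OPT}$.

A lower quota is *active* if $r_i>0$, and an upper quota is active if $u_i<k$. Let $q$ be the smaller of the number of active lower quotas and the number of active upper quotas. The instance is *one-sided* if $q=0$.

The problem Div-$k$-Median of [17] has lower quotas only. Call a group an *arc* if it is an interval or the complement of one. Since $|S|=k$, the condition $|S\cap F_i|\le u_i$ is equivalent to $|S\setminus F_i|\ge k-u_i$. Hence Int-$k$-Median is the same problem as Div-$k$-Median with arcs as groups.

### 3.1 NP-hardness

**Theorem 1.** *Unless $\mathbf P=\mathbf{NP}$, Int-$k$-Median has no polynomial-time approximation within any factor. This holds even with lower quotas only, groups of size two, and all points on the real line.*

*Proof.* Take a CNF formula with clauses $1,\dots,p$. For each variable $x$, create consecutive facilities $x_1,\dots,x_{4p}$, and require at least one center in each group $\{x_i,x_{i+1}\}$. Let $k$ be $2p$ times the number of variables.

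A feasible set contains exactly one of $x_{2i-1},x_{2i}$ for every $i$. If it contains $x_{2i-1}$ with $i<2p$, it must therefore contain $x_{2i+1}$. So among the chosen facilities of a variable, no odd index precedes an even index. Choosing all odd indices is allowed, and so is choosing all even indices.

Place a client at each point $j\in[p]$. Place $x_{2j-1}$ at $j$ if clause $j$ contains $x$, and place $x_{2p+2j}$ at $j$ if it contains $\neg x$. Place all other facilities at $0$.

A satisfying assignment gives cost zero: choose odd indices for true variables and even indices for false ones. Conversely, take a feasible $S$ of cost zero, and set $x$ to true exactly when $S$ contains some $x_{2j-1}$ with $j\le p$. If $S$ contains some $x_{2p+2j}$, then $x$ is false. Hence every clause is satisfied. It is thus NP-hard to decide whether $\mathrm{OPT}=0$. ∎

### 3.2 Hardness of parameterized approximation

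**The gap constraint-satisfaction problem (Gap-CSP$_\delta$).** We are given variables $V$, an alphabet $\Sigma$, and constraints $\Gamma$. Each constraint involves two distinct variables and lists their allowed pairs of values. We must distinguish satisfiable instances (*yes* instances) from those in which every assignment violates at least $\delta|\Gamma|$ constraints (*no* instances).

The *Parameterized Inapproximability Hypothesis* (PIH) states that for some constant $\delta>0$, Gap-CSP$_\delta$ cannot be solved in time $f(|V|)$ times a polynomial in the input size, for any computable $f$. ETH implies PIH [8, Theorem 1.2].

We may assume $|\Gamma|\le2|V|^2$. Indeed, if a pair of variables carries a fraction $\omega$ of the constraints, replace them by $\lceil\omega|V|^2\rceil$ copies of their conjunction. This at most halves $\delta$. We may also assume that every constraint allows some pair, since otherwise the instance is plainly unsatisfiable.

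**Theorem 2.** *Assume PIH, or ETH. For every $\varepsilon>0$, no algorithm approximates Int-$k$-Median within $3-\varepsilon$ in time $f(k)\,n^{O(1)}$ for a computable $f$. This holds even if $r_i=u_i=1$ for all groups and every client–facility distance is $1$ or $3$.*

**The reduction.** Fix an integer $H>192/(\delta\varepsilon^2)$. Let $X=V\cup\Gamma$. A variable $v$ has the label set $\Lambda_v=\Sigma$. A constraint $\gamma$ has the label set $\Lambda_\gamma$ consisting of its allowed pairs. Fix linear orders on $X$ and on each label set.

A *labeling* $\sigma$ chooses $\sigma(x)\in\Lambda_x$ for every $x\in X$. A *test* is a pair $(\gamma,v)$, where $v$ is a variable of $\gamma$. The labeling *passes* the test if $\sigma(\gamma)|_v=\sigma(v)$.

In a yes instance, some labeling passes all tests. In a no instance, every labeling fails at least a $\delta/2$ fraction of the tests, because each constraint violated by $\sigma|_V$ gives a failed test.

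*Facilities.* For each word $\alpha=x_1\cdots x_H\in X^H$, create the *layer*
$$L_\alpha=\{(\alpha,\lambda):\lambda\in\Lambda_{x_1}\times\dots\times\Lambda_{x_H}\}.$$
Order the facilities lexicographically, first by $\alpha$ and then by $\lambda$. Set $k=|X|^H$.

*Groups.* Every layer is a group. In addition, consider consecutive words $\alpha<\alpha'$ whose longest common prefix $x_1\cdots x_h$ has length $h\ge1$. For each $\pi\in\Lambda_{x_1}\times\dots\times\Lambda_{x_h}$, create the group
$$\{(\alpha,\lambda):\lambda_{\le h}\ge\pi\}\ \cup\ \{(\alpha',\lambda'):\lambda'_{\le h}<\pi\}.\tag{1}$$
Here $\lambda_{\le h}$ denotes the first $h$ labels, and the comparison is lexicographic. This group is a final segment of $L_\alpha$ followed by an initial segment of $L_{\alpha'}$, so it is an interval. Every group must contain exactly one center.

*Clients.* There are at most $k|\Sigma|$ pairs $(\beta,a)$ with $\beta$ a word over $X$ of length less than $H$ and $a\in\Sigma$. Identify them with distinct points of $\mathbb F_2^b$, where $b=\lceil\log_2(k|\Sigma|)\rceil$. Let $\mathcal G$ be the set of affine maps $\mathbb F_2^b\to\{0,1\}$. Then $|\mathcal G|\le4k|\Sigma|$, and the values of a uniform $g\in\mathcal G$ at distinct points are uniform and pairwise independent. Create one client for each sequence
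$$c=\big((\gamma_1,v_1,g_1),\dots,(\gamma_H,v_H,g_H)\big),$$
where each $(\gamma_h,v_h)$ is a test and each $g_h\in\mathcal G$.

*Distances.* The facility $(x_1\cdots x_H,\lambda)$ *covers* $c$ if, for every $h\in[H]$, one of the following holds:
$$\begin{aligned}&x_h=v_h\ \text{ and }\ g_h(x_1\cdots x_{h-1},\,\lambda_h)=0,\\ &x_h=\gamma_h\ \text{ and }\ g_h(x_1\cdots x_{h-1},\,\lambda_h|_{v_h})=1.\end{aligned}\tag{2}$$
A client is at distance $1$ from the facilities that cover it, and at distance $3$ from the others. Any two clients are at distance $2$, and so are any two facilities. This is a metric.

There are at most $k|\Sigma|^{2H}$ facilities and at most $(8k|\Gamma||\Sigma|)^H$ clients. Since $H$ is a constant, the construction takes polynomial time, and $k$ is bounded by a function of $|V|$.

**Lemma 1.** *The feasible sets are exactly those obtained as follows. Choose a labeling $\sigma_\beta$ for every word $\beta$ of length less than $H$. In the layer of $x_1\cdots x_H$, select the facility with $\lambda_h=\sigma_{x_1\cdots x_{h-1}}(x_h)$ for all $h$.*

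*Proof.* A feasible set has one facility in each layer. Let $(\alpha,\lambda)$ and $(\alpha',\lambda')$ be the facilities chosen in consecutive layers. Group (1) contains exactly one of them if and only if the statements $\lambda_{\le h}\ge\pi$ and $\lambda'_{\le h}\ge\pi$ are both true or both false. This holds for all $\pi$ if and only if $\lambda_{\le h}=\lambda'_{\le h}$.

The words with a given prefix are consecutive. So the quotas hold if and only if, for every $h$, the $h$-th label chosen in a layer depends only on the first $h$ letters of its word. This is the stated form. ∎

Fix a feasible set $S$ with labelings $\sigma_\beta$, and fix a client $c$. Call a word of length $h$ *alive* if its letters and their chosen labels satisfy (2) at positions $1,\dots,h$. Let $Z_h$ be the number of alive words of length $h$. Then $Z_0=1$, and $d(c,S)=1$ exactly when $Z_H>0$.

An alive word $\beta$ of length $h-1$ has only two extensions that can be alive, namely $\beta v_h$ and $\beta\gamma_h$. Counting them gives the integer identity
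$$Z_h-Z_{h-1}=\sum_{\substack{\beta\text{ alive}\\|\beta|=h-1}}\Big[g_h\big(\beta,\sigma_\beta(\gamma_h)|_{v_h}\big)-g_h\big(\beta,\sigma_\beta(v_h)\big)\Big].\tag{3}$$

For a random client, $(Z_h)$ is a martingale. Failed tests force it to fluctuate, and we show that it is then likely to reach zero.

**Lemma 2.** *In a no instance, every feasible set covers at most a $\sqrt{48/(\delta H)}$ fraction of the clients.*

*Proof.* Choose $c$ uniformly at random, so that its $H$ entries are independent. Condition on the first $h-1$ entries. They determine the alive words of length $h-1$. Suppose there are $z>0$ such words, and put $\Delta=Z_h-z$. By (3), $|\Delta|\le z$.

Let $\phi$ be the number of these words $\beta$ for which $\sigma_\beta$ fails the test $(\gamma_h,v_h)$. Then $\mathbb E\phi\ge z\delta/2$. The words that pass contribute zero to (3). The words that fail evaluate $g_h$ at $2\phi$ distinct points, half of them with each sign. Given the test, $\Delta$ therefore has mean $0$ and variance $\phi/2$. Hence
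$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2\ge z\delta/4.$$

For $|y|\le1$,
$$1+\frac y2-\sqrt{1+y}=\frac{y^2}{2(1+\sqrt{1+y})^2}\ge\frac{y^2}{12}.$$
Taking $y=\Delta/z$ gives $\mathbb E\sqrt{z+\Delta}\le\sqrt z-\delta/(48\sqrt z)$. If $Z_{h-1}=0$, then $Z_h=0$. Removing the conditioning, we obtain
$$\mathbb E\sqrt{Z_h}\le\mathbb E\sqrt{Z_{h-1}}-\frac\delta{48}\,\mathbb E\big[Z_{h-1}^{-1/2};\,Z_{h-1}>0\big].\tag{4}$$
In particular, $\mathbb E\sqrt{Z_h}\le1$ for all $h$.

Let $p=\Pr[Z_H>0]$ be the covered fraction. By the Cauchy–Schwarz inequality,
$$p^2\le\Pr[Z_{h-1}>0]^2\le\mathbb E\sqrt{Z_{h-1}}\cdot\mathbb E\big[Z_{h-1}^{-1/2};\,Z_{h-1}>0\big].$$
So the last expectation in (4) is at least $p^2$. Summing (4) over $h$ gives $0\le1-H\delta p^2/48$. ∎

*Proof of Theorem 2.* In a yes instance, let every $\sigma_\beta$ be a labeling that passes all tests. By (3), $Z_H=1$ for every client, so $\mathrm{OPT}=|C|$.

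In a no instance, Lemma 2 and the choice of $H$ show that every feasible set covers a fraction $p<\varepsilon/2$ of the clients. Its cost is $(3-2p)|C|>(3-\varepsilon)|C|$. A $(3-\varepsilon)$-approximation in FPT($k$) time would distinguish the two cases, contrary to PIH. ∎

Replacing each upper quota by a lower quota on the complement gives the result in the model of [17].

**Corollary 1.** *Assume PIH, or ETH. For every $\varepsilon>0$, Div-$k$-Median has no $(3-\varepsilon)$-approximation in FPT($k$) time, even if all groups are arcs and all quotas lie in $\{1,k-1\}$.*

## 4 Approximable instances

We now show that the factor $3$ in Theorem 2 cannot be increased. From here on, we assume that the instance is feasible, and we fix an optimal set $O=\{o_1<\dots<o_k\}$. We write $o=(o_1,\dots,o_k)$, and identify a tuple with its set of entries when evaluating costs.

### 4.1 Quotas as implications

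**Implication systems.** A *system* consists of pairwise disjoint domains $A_1,\dots,A_k\subseteq[m]$ and a set of *rules*
$$a_i\le x\ \Rightarrow\ a_j\le y,$$
where $i\ne j$ and $x,y\in\{0,\dots,m\}$. A *solution* is a tuple $a\in A_1\times\dots\times A_k$ that obeys all rules. Its entries need not be increasing. A rule is *forward* if $i<j$, and *backward* otherwise.

**Lemma 3 (cf. [12]).** *In polynomial time we can find a solution of a system or decide that none exists.*

*Proof.* Start with $a_i=\max A_i$ for all $i$. While some rule $a_i\le x\Rightarrow a_j\le y$ is violated, lower $a_j$ to the largest element of $A_j$ that is at most $y$. Report failure if a required element does not exist. Every solution stays coordinatewise at most $a$, so a reported failure is correct. There are at most $m$ lowering steps. ∎

**Lemma 4.** *From a lower quota on an interval we can compute domain restrictions and forward rules such that (i) the tuple $o$ satisfies them, and (ii) every tuple of distinct facilities that satisfies them meets the quota. The same holds for an upper quota, with backward rules.*

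*Proof.* Let the interval be $[x,y]$. For a lower quota $r\ge1$, impose

- $a_j\le y$ for $j\le r$;
- $a_i\ge x$ for $i>k-r$;
- $a_i\le x-1\Rightarrow a_j\le y$ for $i<j\le\min(i+r,k)$.

The set $O$ has at least $r$ elements in $[x,y]$, which gives the first two conditions. If $o_i<x$, then at least $i+r$ elements of $O$ are at most $y$, which gives the third.

Conversely, suppose that $a$ satisfies the conditions. Let $i$ be the largest index with $a_i<x$, or $0$ if there is none. Then $i\le k-r$, and $a_{i+1},\dots,a_{i+r}$ all lie in $[x,y]$.

For an upper quota $u=0$, remove $[x,y]$ from all domains. For $u\ge1$, impose $a_j\le y\Rightarrow a_i\le x-1$ whenever $j\ge i+u$. If $o$ violated such a rule, then $o_i,\dots,o_j$ would be more than $u$ centers in $[x,y]$. Conversely, if more than $u$ entries of $a$ lie in $[x,y]$, then the smallest and the largest of their indices violate a rule. ∎

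### 4.2 Guessing the domains

For weighted clients $(C',w)$, write $\mathrm{cost}'(S)=\sum_{c\in C'}w_c\,d(c,S)$. For nonempty domains $A_1,\dots,A_k$, define
$$b_c=\min_{i}\max_{f\in A_i}d(c,f),\qquad B=\sum_{c\in C'}w_cb_c.$$
Every tuple $a\in\prod_iA_i$ satisfies $d(c,a)\le b_c$, and hence $\mathrm{cost}'(a)\le B$. Shrinking the domains cannot increase $B$.

The next lemma is the guessing step of [3], with the domains made disjoint. Its proof is in Appendix A.

**Lemma 5.** *Let $0<\eta\le1/2$. In randomized time $(k/\eta)^{O(k)}n^{O(1)}$ we can compute positively weighted clients $(C',w)$ and a list of $k$-tuples of pairwise disjoint domains. With probability at least $2/3$, both of the following hold.*

1. *Every set $S$ of $k$ facilities satisfies $|\mathrm{cost}'(S)-\mathrm{cost}(S)|\le\eta\,\mathrm{cost}(S)$.*
2. *Some tuple in the list satisfies $o\in\prod_iA_i$ and $B\le(3+6\eta)\mathrm{OPT}$.*

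### 4.3 Two-sided quotas

**Theorem 3.** *For every $\varepsilon\in(0,1)$, Int-$k$-Median has a randomized $(3+\varepsilon)$-approximation with running time $(2k/\varepsilon)^{O(k)}n^{O(1)}$.*

*Proof.* Apply Lemma 5 with $\eta=\varepsilon/18$. For each tuple of domains, add the restrictions and rules of Lemma 4 for all active quotas, and apply Lemma 3. Every solution found is a feasible set. Return the cheapest one.

For the tuple in part 2 of Lemma 5, $o$ is a solution, so some solution $a$ is found. It satisfies
$$\mathrm{cost}(a)\le\frac B{1-\eta}\le\frac{3+6\eta}{1-\eta}\,\mathrm{OPT}\le(3+18\eta)\,\mathrm{OPT}.\qquad∎$$

## 5 Proposed method for one-sided quotas

The instances of Theorem 2 have many active quotas of each kind. The next theorem shows that this is necessary.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, Int-$k$-Median has a randomized $(1+2/e+\varepsilon)$-approximation with running time $(2q+1)^k\,2^{\mathrm{poly}(k/\varepsilon)}n^{O(1)}$. In particular, the running time is FPT($k$) on one-sided instances.*

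We derive it from a result on forward systems.

**Proposition 1.** *Suppose we are given weighted clients, $\eta\in(0,1)$, and a solvable system whose rules are all forward. In deterministic time $2^{\mathrm{poly}(k/\eta)}n^{O(1)}$ we can find a solution $a$ such that every solution $a^*$ satisfies*
$$\mathrm{cost}'(a)\le(1-1/e)\,\mathrm{cost}'(a^*)+(1/e+\eta)B.\tag{5}$$

If $B=0$, any solution will do, so assume $B>0$. We would like to solve a linear program and round each coordinate independently. Independent choices usually violate the rules. We will therefore construct a nearly optimal fractional solution for which every outcome obeys them, or else make progress in a bounded search.

### 5.1 Relaxing the objective

Let $\Omega=\{(c,\rho):c\in C',\ 0\le\rho<b_c\}$, with the probability measure $w_c\,d\rho/B$. We write $\mathbb E_\Omega$ for expectation and $\|\cdot\|$ for the norm of $L^2(\Omega)$.

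For a distribution $\mu$ on facilities, define $\chi_\mu:\Omega\to[0,1]$ by
$$\chi_\mu(c,\rho)=\Pr_{f\sim\mu}[d(c,f)\le\rho].$$
For distributions $\mu_i$ on the domains $A_i$, put
$$\mathcal L(\mu_1,\dots,\mu_k)=B\cdot\mathbb E_\Omega\Big(1-\sum_i\chi_{\mu_i}\Big)^{+}.$$

The function $\mathcal L$ is convex. If each $\mu_i$ is the point mass at $a_i$, then $\mathcal L=\mathrm{cost}'(a)$, because $d(c,a)\le b_c$. The space $\Omega$ splits into at most $|C'|(m+1)$ parts on which all functions $\chi_\mu$ are constant. Minimizing $\mathcal L$ over distributions on prescribed sets is therefore a linear program of polynomial size.

**Lemma 6.** *Given distributions $\nu_i$ on $A_i$, we can find in polynomial time a tuple $a\in\prod_i\operatorname{supp}\nu_i$ with $\mathrm{cost}'(a)\le(1-1/e)\mathcal L(\nu)+B/e$.*

*Proof.* Draw $a_i\sim\nu_i$ independently. The expected cost is $B\cdot\mathbb E_\Omega\prod_i(1-\chi_{\nu_i})$. With $z=\sum_i\chi_{\nu_i}$, the product is at most
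$$e^{-z}\le1/e+(1-1/e)(1-z)^+.$$
This proves the bound in expectation. The expected cost can be computed exactly, so the method of conditional expectations finds such a tuple. ∎

### 5.2 Mixing many candidates

Let $N=\lceil m^{1/k}\rceil$, and consider nonempty sets $I_i\subseteq A_i$. Call coordinate $i$ *open* if $|I_i|\ge2$. Split each $I_i$, in increasing order, into at most $N$ consecutive *pieces* of size at most $\lceil|I_i|/N\rceil$.

A *cell* $Q=Q_1\times\dots\times Q_k$ is a product of one piece per coordinate. There are at most $N^k\le2^km$ cells. Two cells are *apart* if they have different pieces in every open coordinate.

A cell is *live* if it contains a solution, which Lemma 3 can test. For a live cell $Q$, let $\mu^Q=(\mu_1^Q,\dots,\mu_k^Q)$ minimize $\mathcal L$ subject to $\operatorname{supp}\mu_i^Q\subseteq Q_i$. We call $\mathcal L(\mu^Q)$ the *value* of $Q$. This minimization ignores the rules.

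Finally, set
$$J=\lfloor2k^4/\eta^2\rfloor+1,\qquad M=(2k)^J.$$

**Lemma 7.** *Suppose that all rules are forward, and that we are given $M$ live cells, pairwise apart, each of value at most $\tau$. In time polynomial in $M$ and $n$ we can compute distributions $\nu_1,\dots,\nu_k$ such that $\mathcal L(\nu)\le\tau+\eta B$ and every tuple in $\prod_i\operatorname{supp}\nu_i$ is a solution.*

*Proof.* For a nonempty subfamily $T$ of the given cells, let $\mu_i^T$ be the average of $\mu_i^Q$ over $Q\in T$. Put
$$v_i(T)=\chi_{\mu_i^T},\qquad\Phi(T)=\sum_i\|v_i(T)\|^2\in[0,k].$$

Suppose that $2k$ divides $|T|$. For each $i$, sort $T$ by the position of the $i$-th piece, from left to right. If $i$ is not open, use any order. Cut the sorted list into $2k$ equal blocks $T_{i,1},\dots,T_{i,2k}$. Call $T$ *stable* if
$$\|v_i(T_{i,s})-v_i(T)\|\le\eta/k\quad\text{for all }i,s.$$

*Finding a stable family.* Fix $i$. Each $v_j(T)$ is the average of $v_j(T_{i,s})$ over $s$, so
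$$\frac1{2k}\sum_s\Phi(T_{i,s})=\Phi(T)+\frac1{2k}\sum_s\sum_j\|v_j(T_{i,s})-v_j(T)\|^2.$$
Hence an unstable family has a block whose $\Phi$ exceeds $\Phi(T)+\eta^2/(2k^3)$.

Start with all $M$ cells, and pass to such a block whenever the current family is unstable. Each step divides the size by $2k$. After $J$ steps, $\Phi$ would exceed $k$. So within $J-1$ steps we reach a stable family $T$, whose size is divisible by $2k$.

*The distributions and their cost.* Let $s(i)=2(k+1-i)$, and define
$$\nu_i=\mu_i^{T_{i,s(i)}}.$$
Thus early coordinates use pieces far to the right, and late coordinates use pieces far to the left. By convexity, $\mathcal L(\mu^T)\le\tau$. The map $z\mapsto(1-z)^+$ is $1$-Lipschitz, and the $L^1$ norm on $\Omega$ is at most the $L^2$ norm. Stability therefore gives
$$\mathcal L(\nu)\le\mathcal L(\mu^T)+B\sum_i\|v_i(T_{i,s(i)})-v_i(T)\|\le\tau+\eta B.$$

*Feasibility.* Take any $a\in\prod_i\operatorname{supp}\nu_i$ and any rule $a_i\le x\Rightarrow a_j\le y$. Since $i<j$, we have $s(i)\ge s(j)+2$. Consider the two subfamilies
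$$\bigcup_{s<s(i)}T_{i,s}\qquad\text{and}\qquad\bigcup_{s>s(j)}T_{j,s}.$$
Their sizes add up to
$$\big(s(i)-1+2k-s(j)\big)\frac{|T|}{2k}>|T|,$$
so some cell $Q$ belongs to both. Since $Q$ is live, it contains a solution $a'$.

We claim that $a'_i\le a_i$. If $i$ is not open, the two entries are equal. If $i$ is open, the cells of $T$ have distinct $i$-th pieces. Then $Q_i$ lies entirely to the left of the $i$-th pieces of all cells in $T_{i,s(i)}$, and one of those pieces contains $a_i$. The symmetric argument gives $a_j\le a'_j$. Since $a'$ obeys the rule,
$$a_i\le x\ \Rightarrow\ a'_i\le x\ \Rightarrow\ a'_j\le y\ \Rightarrow\ a_j\le y.\qquad∎$$

### 5.3 Bounded search

If there are not enough cheap cells for Lemma 7, then an optimal solution uses one of a few known pieces, and we can branch on them. Figure 1 gives the procedure.

> **Search**$(I_1,\dots,I_k)$
>
> 1. If no coordinate is open, record the unique tuple if it is a solution, and return.
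> 2. Compute the live cells and their values.
> 3. Scan the live cells in nondecreasing order of value. Keep a cell if it is apart from all cells kept so far. Stop as soon as $M$ cells are kept.
> 4. If $M$ cells are kept, apply Lemma 7 and then Lemma 6, and record the resulting solution.
> 5. For each kept cell $Q$ and each open coordinate $i$, call Search with $I_i$ replaced by $Q_i$.

**Figure 1.** Search procedure for forward systems.

*Proof of Proposition 1.* Run Search$(A_1,\dots,A_k)$, and return the recorded solution of least $\mathrm{cost}'$.

A set of size at most $N^s$, with $s\ge1$, has pieces of size at most $N^{s-1}$. Since $m\le N^k$, each coordinate is refined at most $k$ times along a branch. The recursion thus has depth at most $k^2$, and each call has at most $kM$ children. This gives the running time.

Let $a^*$ be any solution, and consider a deepest call with $a^*\in\prod_iI_i$. If no coordinate is open, then $a^*$ is recorded. In that case (5) follows from $\mathrm{cost}'(a^*)\le B$.

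Otherwise, let $Q^*$ be the cell containing $a^*$. It is live, and its value is at most $\mathrm{cost}'(a^*)$. No kept cell shares a piece with $Q^*$ in an open coordinate, since Step 5 would then create a deeper call containing $a^*$. So $Q^*$ is not kept, although it is apart from all kept cells. The scan must therefore have stopped before reaching $Q^*$.

It follows that $M$ cells were kept, each of value at most $\mathrm{cost}'(a^*)$. By Lemmas 7 and 6, Step 4 records a solution of cost at most
$$(1-1/e)\big(\mathrm{cost}'(a^*)+\eta B\big)+B/e,$$
which implies (5). ∎

*Proof of Theorem 4.* Apply Lemma 5. Consider the kind of quota, lower or upper, that has exactly $q$ active members. The corresponding intervals cut $[m]$ into at most $2q+1$ zones, on each of which membership in these intervals is constant.

For each tuple of domains in the list, try all ways of restricting every $A_i$ to one zone. There are at most $(2q+1)^k$ ways. Encode the active quotas of the other kind by Lemma 4. The resulting rules are all forward or all backward. In the second case, reversing the numbering of the coordinates makes them forward. Apply Proposition 1 to each solvable system, discard the outputs that violate a quota, and return the cheapest remaining set.

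Consider the tuple in part 2 of Lemma 5, with each $A_i$ restricted to the zone of $o_i$. Then $o$ is a solution. Every solution has the same number of centers as $O$ in each of the $q$ intervals, and it meets the other quotas by Lemma 4. So the output $a$ is feasible, and (5) gives
$$\mathrm{cost}(a)\le\frac{(1-1/e)(1+\eta)+(1/e+\eta)(3+6\eta)}{1-\eta}\,\mathrm{OPT}=\big(1+2/e+O(\eta)\big)\mathrm{OPT}.$$
Take $\eta$ to be a sufficiently small constant multiple of $\varepsilon$. ∎

Since $(\log n)^{O(k)}\le k^{O(k)}n^{O(1)}$, the running time remains FPT($k$) when $q$ is polylogarithmic in $n$. Under ETH, this cannot be extended to $q\le n^\theta$ for any constant $\theta>0$. Indeed, replicating all clients equally often in the instances of Theorem 2 makes $t\le n^\theta$ with only a polynomial increase in size.

## 6 Conclusion

We determined the FPT($k$) approximability of diversity-aware $k$-median for any number of interval groups. With two-sided quotas the threshold is $3$, assuming ETH. With one-sided quotas it is $1+2/e$, assuming Gap-ETH. Two-sided quotas can force centers to make identical choices, whereas one-sided quotas leave enough room to round the centers independently.

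Two questions remain. The first is whether Theorem 2 holds under the weaker assumption $\mathbf{FPT}\ne\mathbf W[1]$. The second is whether the dependence on $k$ in Proposition 1, which is far from practical, can be reduced to $k^{O(k)}$.

## A Proofs

### A.1 Proof of Lemma 5

We use Chen's coreset construction [2]; see [3] for coresets with a separate facility set. In polynomial time it produces a set $C'\subseteq C$ of size $(k\eta^{-1}\log n)^{O(1)}$, with positive weights summing to $|C|$. With probability at least $2/3$, it preserves the cost of every set of $k$ facilities within a factor $1\pm\eta$. This is part 1, and we assume that it holds.

We build the list by enumerating the guesses below and discarding tuples with an empty domain.

*Residues.* The integer $\prod_{i<j}(o_j-o_i)$ is at most $n^{k^2}$, so it has at most $k^2\log_2n$ prime factors. Hence one of the first $\lfloor k^2\log_2n\rfloor+1$ primes, say $p$, gives the $o_i$ distinct residues. This prime is polynomially bounded in $k\log n$. Guess $p$ and the $k$ residues. Let $A_i$ be the set of facilities congruent to $o_i$ modulo $p$. These domains are pairwise disjoint.

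*Scale.* Guess $D=\max_{c\in C}d(c,O)$, which is one of at most $n^2$ distances. Note that $D\le\mathrm{OPT}$.

*Balls.* Assign every client of $C'$ to a nearest center of $O$, and guess which centers receive a client. For each such $o_i$, guess the closest client $\ell_i$ assigned to it. Let $\rho_i=d(\ell_i,o_i)$, so that $\rho_i\le D$. Guess the smallest $R_i\ge\rho_i$ in the set
$$\big\{(1+\eta)^s\,\eta D/n:\ s=0,1,\dots,\lceil\log_{1+\eta}(n/\eta)\rceil\big\}.$$
Then $R_i\le(1+\eta)\rho_i+\eta D/n$. Restrict $A_i$ to the facilities within distance $R_i$ of $\ell_i$.

The total number of guesses is at most $n^2(k\eta^{-1}\log n)^{O(k)}\le(k/\eta)^{O(k)}n^{O(1)}$.

For the correct guesses, $o_i\in A_i$ for all $i$. Suppose that $c$ is assigned to $o_i$, and let $f\in A_i$. Since $\rho_i\le d(c,o_i)$,
$$d(c,f)\le d(c,o_i)+\rho_i+R_i\le(3+\eta)\,d(c,O)+\eta D/n.$$
The same bound therefore holds for $b_c$. Summing with the weights gives
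$$B\le(3+\eta)(1+\eta)\mathrm{OPT}+\eta D\le(3+6\eta)\mathrm{OPT}.\qquad∎$$
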